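# The Memory That Nonmonotone Line Searches Need on Nonsmooth Problems, with Applications to Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient method with a monotone Armijo line search can converge to a nonoptimal point of a nonsmooth convex function. We show that the memory of the standard nonmonotone line searches controls this failure. Consider a semismooth function with a bounded level set, and backtracking with a max-type or average-type rule of memory $M$. If the line searches terminate, every cluster point is stationary up to $O(M^{-1/2})$, and this order is attained. For convex functions and the average-type rule, we prove dimension-free linear convergence under sharp growth once $M$ exceeds a multiple of the squared condition number. Without sharp growth, the values converge to the minimum if the memory increases to infinity not too quickly. Finally, we consider the recovery of a $q$-sparse signal in $\mathbb R^n$ by an exact penalty, under standard conditions on the sensing matrix. For fixed line search parameters, the average-type method started at zero recovers the signal linearly when $M$ is above a multiple of $n/q$, and fails when $M+1$ is below a smaller multiple.

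*2020 Mathematics Subject Classification.* Primary 90C30; Secondary 90C25, 65K05, 94A12

*Keywords.* Nonsmooth optimization, Nonmonotone line search, Gradient method, Linear convergence, Compressive sensing.

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz but need not be differentiable.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\partial f$ is the Clarke subdifferential and $f_k:=f(x_k)$. The optimal value is $f^*$ and the solution set is $X^*$.

The gradient method for (1) is

$$x_{k+1}:=x_k-\alpha_kg_k,\qquad g_k\in\partial f(x_k), \tag{2}$$

where the step-size is reduced until

$$f(x_k-\alpha_kg_k)\le R_k-\gamma\alpha_k\|g_k\|^2. \tag{3}$$

Common choices of the reference value are

$$R_k:=f_k,\qquad\text{monotone Armijo rule} \tag{4}$$

$$R_k:=F_k:=\max_{0\le j\le\min\{k,M\}}f_{k-j},\qquad\text{Grippo–Lampariello–Lucidi [12]} \tag{5}$$

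$$R_k:=\nu_kF_k+(1-\nu_k)f_k,\qquad\text{Ahookhosh–Amini–Peyghami [1]} \tag{6}$$

$$R_k:=\frac{M_kR_{k-1}+f_k}{M_k+1},\qquad\text{Zhang–Hager [21].} \tag{7}$$

On nonsmooth functions, monotone steps can shrink near a kink so quickly that the iterates stop short of a solution. Wolfe [19] gave a classical example with exact line search. Asl and Overton [3] established the same behavior for Armijo–Wolfe steps.

The usual analyses of nonmonotone rules show that they retain the guarantees of (4), both for smooth problems [11] and for proximal methods [6]. The nonmonotone subgradient methods of [8, 13] handle general convex functions by tying the step-size to a prescribed sequence. The analysis in [2] concerns upper-$C^2$ functions, a class that excludes convex kinks. To our knowledge, it has not been shown that the memory in (5)–(7) can by itself prevent the failure of (4).

This question is suggested by the work of Esmaeili, Rostami and Kimiaei [7], who combine (6) with an extended Dai–Yuan direction. In their compressive sensing experiments, the conjugate gradient parameter is multiplied by $10^{-9}$, and the smoothing parameter of the $\ell_1$-norm reaches machine precision within sixty iterations. The resulting scheme is close to a scaled gradient method with a nonmonotone search on a nonsmooth function. We analyze the limiting scheme, which has no conjugate term and no smoothing.

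**Content.** We assume a bounded level set and terminating line searches, and prove the following.

- For semismooth $f$, each cluster point $\bar x$ of a method with memory $M$ satisfies $\operatorname{dist}(0,\partial f(\bar x))=O(G/\sqrt M)$, where $G$ is the local Lipschitz modulus (Theorem 3.4). An $\ell_1$-regularized least squares problem attains this order (Theorem 5.3).
- For convex $f$ with $f-f^*\ge\rho\operatorname{dist}(\cdot,X^*)$, a memory of order $G^2/\rho^2$ therefore gives convergence to the optimal value. With rule (7), it gives a linear rate independent of $n$ (Theorem 4.4).
- With increasing memory, rule (7) minimizes every convex function with a bounded level set. It suffices to let $R_k$ be the mean of all function values so far (Theorem 4.5).
- In sparse recovery under the matrix conditions (23), the memory needed by (7) has exact order $n/q$. When $n/q$ is large, every monotone Armijo rule fails on the same instances from the same starting point (Theorem 5.2).

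Section 2 states the algorithm. Sections 3 and 4 treat cluster points and rates, respectively. Section 5 contains the application to compressive sensing and the lower bounds, and Section 6 concludes.

## 2. Nonmonotone gradient method

We use two rules. The **max rule** is (6) with an integer $M\ge1$ and $\nu_k\in[\nu,1]$, where $\nu>0$. It includes (5). The **average rule** is (7) with $M_k>0$ and $R_0\ge f_0$. For this rule we put $\nu:=1$. The Zhang–Hager parameter $\eta\in(0,1]$ corresponds to $M_k=\eta+\dots+\eta^k$.

**Algorithm 1: Nonmonotone gradient method**

```
Input: x_0; γ, σ ∈ (0,1); 0 < α_min ≤ α_max; the max rule or the average rule.
1  for k = 0, 1, 2, ... do
2      choose g_k ∈ ∂f(x_k); stop if g_k = 0;
3      choose a trial step α_k ∈ [α_min, α_max];
4      while f(x_k − α_k g_k) > R_k − γ α_k ‖g_k‖² do α_k := σ α_k;
5      x_{k+1} := x_k − α_k g_k; compute R_{k+1};
6  end
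```

The central quantity is the *slack*

$$s_k:=R_k-f_k\ge0. \tag{8}$$

For the max rule, $F_k$ is non-increasing. For the average rule, $R_k$ is decreasing and

$$s_k=M_k(R_{k-1}-R_k),\qquad R_{k-1}-f_k=(M_k+1)(R_{k-1}-R_k). \tag{9}$$

Two features of the algorithm should be noted.

- The trial step is arbitrary within its bounds. Safeguarded spectral steps, as in Raydan's method [16], are therefore covered.
- Line 4 terminates if $s_k>0$, or if $f$ is differentiable at $x_k$ and $g_k=\nabla f(x_k)$. The average rule has $s_k>0$ for all $k\ge1$, so only its first search can fail, and $R_0>f_0$ excludes this too. For the max rule, termination is an assumption. Section 5 verifies it for almost every starting point in sparse recovery.

From now on we consider runs that generate an infinite sequence.

## 3. Convergence theory

We use the following assumptions.

**(H1)** The function $f$ is locally Lipschitz, and $L_0:=\{x\mid f(x)\le R_0\}$ is bounded.

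**(H2)** For every $\bar x\in L_0$, uniformly over $g\in\partial f(x)$,

$$g^T(x-\bar x)\le f(x)-f(\bar x)+o(\|x-\bar x\|)\quad\text{as }x\to\bar x. \tag{10}$$

Assumption (H2) holds for semismooth functions. These include all finite convex functions [14] and all locally Lipschitz semialgebraic functions [4]. All iterates lie in $L_0$.

**Lemma 3.1.** *Suppose that (H1) holds and $\alpha_k<\alpha_{\min}$. Let $G_k$ bound the subgradient norms at the points of $L_0$ on the segment from $x_k$ to $x_k-(\alpha_k/\sigma)g_k$. Then $s_k\le(1+\gamma)G_k^2\alpha_k/\sigma$.*

*Proof.* The step $\alpha:=\alpha_k/\sigma$ was rejected. If the segment lies in $L_0$, the mean-value theorem gives

$$s_k<f(x_k-\alpha g_k)-f_k+\gamma\alpha\|g_k\|^2\le(1+\gamma)G_k^2\alpha.$$

Otherwise, an initial part of the segment lies in $L_0$ and ends at a point with value $R_0\ge R_k$. Hence $s_k\le G_k^2\alpha$. □

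In the rest of this section, "memory $M$" means either the max rule, or the average rule with $M_k\to M\in(0,\infty)$.

**Lemma 3.2.** *Suppose that (H1) holds and the memory is $M$. If $\bar x$ is a cluster point with $0\notin\partial f(\bar x)$, then $x_k\to\bar x$.*

*Proof.* Put $t_k:=\alpha_k\|g_k\|$. Choose $r,c>0$ such that all subgradients within distance $2r$ of $\bar x$ have norm at least $c$. We claim that the sum of $t_k$ over the indices with $\|x_k-\bar x\|\le r$ is finite.

For the average rule, (3) and (9) give $\sum\alpha_k\|g_k\|^2<\infty$, which proves the claim.

For the max rule, we use the backward induction of [12]. Fix $k$ and put $a_i:=F_k-f_i\ge0$ for $i\ge k$. Some $l\in[k+1,k+M+1]$ has $a_l=F_k-F_{k+M+1}$. If $G'$ is a Lipschitz constant of $f$ on the compact set $L_0$, then

$$\gamma t_i\|g_i\|\le a_{i+1},\qquad a_i\le a_{i+1}+G't_i.$$

In particular, $t_i^2\le\alpha_{\max}a_{i+1}/\gamma$. Since $F_k-F_{k+M+1}\to0$, at most $M$ backward steps from $l$ show that $t_k\to0$.

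Thus, for large $k$, the condition $\|x_k-\bar x\|\le r$ implies $\|g_i\|\ge c$ for $k\le i\le k+M$. Repeating the induction with $t_i\le a_{i+1}/(\gamma c)$ gives $t_k\le C(F_k-F_{k+M+1})$, with $C$ independent of $k$. The right side is summable, so the claim follows.

Now take a large $k$ for which $\|x_k-\bar x\|<r/2$ and the tail of this sum is less than $r/2$. All later iterates stay within distance $r$ of $\bar x$, and their path has finite length. They therefore converge to $\bar x$. □

The next lemma expresses the role of memory: lowering the function value requires a total slack proportional to $M$.

**Lemma 3.3.** *Suppose that the memory is $M$, $x_k\to\bar x$ and $s_k\to0$. For every $M'\in(0,M)$ and all large $k$,*

$$\nu M'\,(f_k-f(\bar x))\le\sum_{i\ge k}s_i.$$

*Proof.* We may assume $f_k\ge f(\bar x)$. For the average rule, $R_i\downarrow f(\bar x)$, and (9) gives

$$\sum_{i>k}s_i\ge M'(R_k-f(\bar x))\ge M'(f_k-f(\bar x)).$$

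For the max rule, $F_i\downarrow f(\bar x)$ and $f_i\le F_{i+M}$. Hence

$$\sum_{i\ge k}s_i\ge\nu\sum_{i\ge k}(F_i-F_{i+M})=\nu\sum_{i=k}^{k+M-1}(F_i-f(\bar x))\ge\nu M(f_k-f(\bar x)).\qquad\square$$

**Theorem 3.4.** *Suppose that (H1) and (H2) hold and Algorithm 1, with memory $M$, generates an infinite sequence. Then every cluster point $\bar x$ satisfies*

$$\operatorname{dist}(0,\partial f(\bar x))^2\le\frac{(1+\gamma)\,G(\bar x)^2}{\sigma\nu M},\qquad G(\bar x):=\max_{g\in\partial f(\bar x)}\|g\|. \tag{11}$$

*Proof.* Let $Q$ denote the bound in (11). We may assume that $\bar x$ is not stationary, so $x_k\to\bar x$ by Lemma 3.2. Fix $0<\rho<\operatorname{dist}(0,\partial f(\bar x))$. By separation and outer semicontinuity, there is a unit vector $w$ with $w^Tg_k\ge\rho$ for large $k$.

Since $x_k-\bar x=\sum_{i\ge k}\alpha_ig_i$, the tails $A_k:=\sum_{i\ge k}\alpha_i$ are finite and

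$$\rho A_k\le\|x_k-\bar x\|=O(A_k).$$

In particular, $\alpha_k\to0$. Lemma 3.1 gives $s_k\le\big((1+\gamma)G(\bar x)^2/\sigma+o(1)\big)\alpha_k$. Lemma 3.3 and (10) now yield

$$g_k^T(x_k-\bar x)\le(Q+o(1))A_k.$$

Telescoping $\|x_i-\bar x\|^2$ and $A_i^2$, we obtain

$$\begin{aligned}
\rho^2\Big(A_k^2+\sum_{i\ge k}\alpha_i^2\Big)
&\le\|x_k-\bar x\|^2+\sum_{i\ge k}\alpha_i^2\|g_i\|^2
=2\sum_{i\ge k}\alpha_ig_i^T(x_i-\bar x)\\
&\le2(Q+o(1))\sum_{i\ge k}\alpha_iA_i
=(Q+o(1))\Big(A_k^2+\sum_{i\ge k}\alpha_i^2\Big).
\end{aligned}$$

Therefore $\rho^2\le Q$, which proves (11). □

From here on, $G$ is a bound on the subgradient norms on $L_0$.

**Corollary 3.5.** *In Theorem 3.4, let $f$ be convex with $f-f^*\ge\rho\operatorname{dist}(\cdot,X^*)$ on $L_0$, where $\rho>0$. If $M>(1+\gamma)G^2/(\sigma\nu\rho^2)$, then $f_k\to f^*$.*

*Proof.* By convexity, every subgradient at a point of $L_0\setminus X^*$ has norm at least $\rho$. Hence (11) places all cluster points in $X^*$. □

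## 4. Rate of convergence

The remainder in (10) is not uniform, so Theorem 3.4 gives no rate. To obtain one, we bound the time during which the slack can stay small.

Throughout this section, $f$ is convex, (H1) holds and the average rule is used. Put $\delta_k:=R_k-f^*$ and $T_k:=\alpha_k\|g_k\|^2$, and fix

$$\Lambda\ge\max\{2G^2/\sigma,\ \delta_0/\alpha_{\min}\}.$$

Lemma 3.1, together with $s_k\le\delta_0$ and $s_{k+1}\le R_k-f_{k+1}\le s_k+T_k$, gives

$$s_k\le\Lambda\alpha_k,\qquad s_{k+1}\le2\Lambda\alpha_k. \tag{12}$$

Telescoping $\|x_k-y\|^2$ gives the usual subgradient inequality

$$\sum_{k=i}^{l}\alpha_k\big(f_k-f(y)-T_k/2\big)\le\tfrac12\|x_i-y\|^2\quad\text{for all }y. \tag{13}$$

Fix $\rho>0$ and put $B:=\Lambda/\rho^2$. We call an index $k$ *regular* if

$$f_k-f^*\ge\rho\operatorname{dist}(x_k,X^*),\qquad\|g_k\|\ge\rho,\qquad M_{k+1}\ge100B/\gamma. \tag{14}$$

The first condition implies the second when $x_k\notin X^*$. At a regular index we have $B\ge2$ and $M_{k+1}\ge200$. Thus (3), (9) and (12) imply

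$$\frac{T_k}{2}\le\frac{8s_{k+1}}{15\gamma},\qquad R_k-R_{k+1}\le\frac{\gamma\rho^2}{100}\,\alpha_{k+1}. \tag{15}$$

We call $[j,N]$ a *low-slack interval* if its indices are regular, $s_j>0$, and

$$s_k<\theta:=\gamma\delta_j/16\quad\text{for }j<k\le N+1.$$

On such an interval, define

$$u_k:=\min\{s_k,\theta\},\qquad w_k:=\max\{u_k,u_{k+1}\},\qquad U_k:=\max_{j\le i\le k}u_i.$$

Only $u_j$ can differ from the corresponding slack.

The first lemma applies (13) near an earlier iterate, a device familiar from last-iterate analysis [18].

**Lemma 4.1.** *On a low-slack interval, for $j\le i\le l\le N$,*

$$\sum_{k=i}^{l}\alpha_k\big(u_k+T_k/2-u_i\big)\ge\frac{\rho^2}{16}\Big(\sum_{k=i+1}^{l}\alpha_k\Big)^2, \tag{16}$$

$$\sum_{k=i}^{l}\alpha_k\le\frac{50}{\gamma\rho^2}\max_{i\le k\le l+1}u_k. \tag{17}$$

*Proof.* Write $\delta:=\delta_j$. Every iterate in the interval is within distance $\delta/\rho$ of $X^*$. We first show by induction on $l$ that

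$$\sum_{k=j+1}^l\alpha_k\le\delta/\rho^2,\qquad R_j-R_l\le\delta/8.$$

Both bounds are trivial for $l=j$. If they hold for $l-1$, then (9) and (15) give

$$R_j-R_l\le\delta/100+\theta/200\le\delta/8.$$

For $j<k\le l$, both $s_k$ and $T_k/2$ are at most $\delta/16$, so $f_k-f^*-T_k/2\ge\delta/2$. Applying (13) from $x_{j+1}$, with $y$ its nearest solution, completes the induction.

Now put $A:=\sum_{k=i+1}^l\alpha_k$ and $\lambda:=\rho^2A/(2\delta)\le1/2$. Let $y:=(1-\lambda)x_i+\lambda x^*$, where $x^*$ is the solution nearest to $x_i$. Then $f_i\ge f(y)$, and for $i<k\le l$,

$$\begin{aligned}
f_k-f(y)&\ge(1-\lambda)s_i+\lambda\delta_i-(R_i-R_k)-u_k\\
&\ge u_i-u_k+\lambda\delta/2-\rho^2A/100.
\end{aligned}$$

By (13), the left side of (16) is at least

$$\frac{\lambda\delta A}{2}-\frac{\rho^2A^2}{100}-\frac{\lambda^2\delta^2}{2\rho^2}=\Big(\frac18-\frac1{100}\Big)\rho^2A^2.$$

This proves (16).

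Let $S$ be the maximum in (17). By (15), $\alpha_i\le2S/(\gamma\rho^2)$, which suffices if $A<\alpha_i$. Otherwise, (16) gives $\rho^2A^2/16\le3AS/\gamma$, so $A\le48S/(\gamma\rho^2)$. □

The next lemma is a discrete, one-sided relative of the integrability of negative powers of reverse Hölder weights [5].

**Lemma 4.2.** *If $\gamma\ge2/3$, then on every low-slack interval*

$$\sum_{k=j}^N\frac{\alpha_k}{w_k}\le5\sum_{k=j}^N\frac{\alpha_k}{U_{k+1}}.$$

*Proof.* By (15), $z_k:=u_k+T_k/2\le u_k+\frac45u_{k+1}$. By (16),

$$E_{i,k}:=\sum_{l=i}^{k-1}\alpha_l(z_l-u_i)\ge0\qquad(j\le i\le k\le N+1).$$

Call $i\in[j,k]$ a *record at time $k$* if $u_i>u_l$ for all $l\in(i,k]$. List the records as $i_1<\dots<i_p=k$, with values $a_1>\dots>a_p$. Then $a_1=U_k$ and $a_p=u_k$. For $p\ge2$, define positive weights

$$\omega_1:=\frac1{a_1a_2},\qquad\omega_r:=\frac1{a_ra_{r+1}}-\frac1{a_{r-1}a_r}\quad(1<r<p).$$

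Induction on $p$ gives

$$\frac1{a_1}+\sum_{r<p}\omega_r(a_r-z)=\frac{a_{p-1}+a_p-z}{a_{p-1}a_p}=:\ell(z).$$

Put $V_k:=\sum_{r<p}\omega_rE_{i_r,k}\ge0$, with $V_k:=0$ if $p=1$. We claim that

$$V_{k+1}\le V_k+\alpha_k\Big(\frac1{U_{k+1}}-\frac1{5w_k}\Big).$$

Let the records, the weights and $\ell$ now refer to time $k+1$. If $p=1$, then $V_{k+1}=0$ and $w_k=U_{k+1}$, so the claim holds.

If $p\ge2$, then $i_1,\dots,i_{p-1}$ are the first records at time $k$, and the weights with $r<p-1$ are unchanged. If $i_{p-1}=k$, then $E_{i_{p-1},k}=0$. Otherwise, the record following $i_{p-1}$ at time $k$ had value at most $u_{k+1}$, so $\omega_{p-1}$ has not increased. In both cases,

$$V_{k+1}\le V_k+\alpha_k\sum_{r<p}\omega_r(z_k-a_r)=V_k+\alpha_k\big(1/U_{k+1}-\ell(z_k)\big).$$

If $u_{k+1}<u_k$, then $a_{p-1}=u_k$, and $\ell(z_k)\ge1/(5u_k)$. If $u_{k+1}\ge u_k$, the numerator of $\ell(z_k)$ is at least $a_{p-1}-\frac45u_{k+1}\ge a_{p-1}/5$, and $\ell(z_k)\ge1/(5u_{k+1})$. This proves the claim. Summing it and using $V_j=0$ finishes the proof. □

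For arbitrary $\gamma$, we use increasing weights of the kind introduced by Zamani and Glineur [20].

**Lemma 4.3.** *Let $\kappa:=5/\gamma$. On every low-slack interval,*

$$U_{k+1}\le e^{2\kappa}\big(208e^{2\kappa}B/\gamma\big)^{5\kappa}\,w_k\qquad(j\le k\le N).$$

*Proof.* Since $[j,k]$ is also a low-slack interval, it suffices to treat $k=N$. Define

$$S_k:=\max_{k\le i\le N+1}u_i,\qquad p_k:=\frac{\alpha_k}{S_{k+1}},\qquad P_r:=\sum_{k=r}^Np_k.$$

Thus $S_j=U_{N+1}$ and $S_N=w_N$. Fix $r\in[j,N]$ and put

$$\Delta_r:=\frac1{S_{r+1}},\qquad\Delta_k:=\frac1{S_{k+1}}-\frac1{S_k}\ \ (k>r),\qquad Y_i:=\sum_{k=r}^{i-1}\Big(\frac{S_k}{S_{k+1}}-1\Big).$$

Note that $S_r/S_i\le e^{Y_i}$.

For $k<i\le N$, (15) and (17) give $R_k-R_i\le S_k/2$. Hence $f_i-f_k\ge u_k-S_k/2-S_i$. Moreover, $u_k=S_k$ whenever $S_{k+1}<S_k$. It follows that $\Delta_k(u_k-S_k/2)=\frac12(S_k/S_{k+1}-1)$ for $k>r$. For $k=r$, the left side is at least the right side minus $\frac12$. Since $\sum_{k=r}^{i-1}\Delta_k\le1/S_i$, we obtain

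$$\sum_{k=r}^{i-1}\Delta_k(f_i-f_k)\ge\frac{Y_i-3}{2}.$$

Summation by parts gives $\sum_{k=r}^{i-1}p_kg_k=\sum_{k=r}^{i-1}\Delta_k(x_k-x_i)$. By convexity and (15),

$$0\le\frac12\Big\|\sum_{i=r}^Np_ig_i\Big\|^2\le\sum_{i=r}^Np_i\Big(\frac{T_i}{2S_{i+1}}-\sum_{k=r}^{i-1}\Delta_k(f_i-f_k)\Big)\le\frac12\sum_{i=r}^Np_i(\kappa-Y_i).$$

Therefore

$$\sum_{i=r}^Np_iY_i\le\kappa P_r. \tag{18}$$

If $Y_N<2\kappa$, then $S_r\le e^{2\kappa}S_N$. Otherwise, let $r'$ be the first index with $Y_{r'}\ge2\kappa$. By (18), $\zeta:=P_r/P_{r'}\ge Y_{r'}/\kappa\ge2$, and

$$S_r/S_{r'}\le e^{2\kappa}(1+Y_{r'})\le e^{3\kappa}\zeta\le\zeta^{5\kappa}.$$

Starting at $r=j$ and repeating this argument yields $S_j/S_N\le e^{2\kappa}(P_j/p_N)^{5\kappa}$.

By (12), $p_N\ge1/(2\Lambda)$. To bound $P_j$, take $r=j$ in (18). The indices with $Y_i<2\kappa$ carry at least half of $P_j$. The last of them contributes at most $2/(\gamma\rho^2)$, by (15). The others have $S_{i+1}\ge e^{-2\kappa}S_j$, so by (17) they contribute at most $50e^{2\kappa}/(\gamma\rho^2)$ in total. Hence $P_j\le104e^{2\kappa}/(\gamma\rho^2)$, and the result follows. □

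Let $Z:=5$ if $\gamma\ge2/3$. Otherwise, let $Z$ be the factor in Lemma 4.3, which has the form $c(\gamma)B^{25/\gamma}$. Since $w_k\le2\Lambda\alpha_k$, the last two lemmas give

$$N-j+1\le2\Lambda Z\sum_{k=j}^N\frac{\alpha_k}{U_{k+1}} \tag{19}$$

on every low-slack interval. By (17), the indices with $U_{k+1}\in[2^pu_j,2^{p+1}u_j)$ contribute at most $100/(\gamma\rho^2)$ to this sum, for each integer $p\ge0$. Consequently,

$$N-j+1\le\frac{200ZB}{\gamma}\log_2\frac{2\theta}{u_j}. \tag{20}$$

**Theorem 4.4.** *Let $f$ be convex, let (H1) hold, and use the average rule. Suppose that $s_{k_0}>0$ and that every index $k_0\le k<K$ satisfies (14), $M_{k+1}\le M$ and $\|g_k\|\ge\rho_1$, where $\rho_1\ge\rho$. Then*

$$K-k_0\le1+\frac{200ZB}{\gamma}\log_2\frac{2\delta_{k_0}}{s_{k_0}}+\frac{64Z\Lambda M}{\gamma^2\rho_1^2}\log\frac{\delta_{k_0}}{\delta_K}. \tag{21}$$

*In particular, suppose that $f-f^*\ge\rho\operatorname{dist}(\cdot,X^*)$ on $L_0$ and $M_k\equiv M\ge100\Lambda/(\gamma\rho^2)$. Then either some iterate is optimal, or $f_k\to f^*$ R-linearly with a factor depending only on $\gamma$, $B$ and $M$.*

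*Proof.* Divide $[k_0,K]$ into consecutive pieces. A piece starting at $j$ ends at the first $j'>j$ with $s_{j'}\ge\theta=\gamma\delta_j/16$, or at $K$ if that comes first. If $s_{j'}\ge\theta$, then $[j,j'-2]$ is empty or a low-slack interval. Otherwise, $[j,j'-1]$ is a low-slack interval. By (20), the first piece accounts for the first two terms of (21).

Every later piece has $u_j=\theta$, because $\delta_k$ decreases. Apply (19) with $U_{k+1}=\theta$ and $\alpha_k\le2s_{k+1}/(\gamma\rho_1^2)$. If $s_{j'}\ge\theta$, bound the one remaining step by $s_{j'}/\theta$. This gives

$$j'-j\le\frac{4Z\Lambda}{\gamma\rho_1^2}\sum_{k=j+1}^{j'}\frac{s_k}{\theta}.$$

By (9),

$$\frac{s_k}{\theta}\le\frac{16M}{\gamma}\,\frac{\delta_{k-1}-\delta_k}{\delta_{k-1}}\le\frac{16M}{\gamma}\log\frac{\delta_{k-1}}{\delta_k}.$$

Summing over the pieces proves (21). The last assertion follows with $k_0=1$ and $\rho_1=\rho$, since $f_k-f^*\le\delta_k$. □

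To interpret (21), put $\chi:=G/\rho$. Fix $\sigma$ and $\gamma\ge2/3$, assume $\alpha_{\min}\ge\delta_0/G^2$, and choose an admissible $M$ of order $\chi^2$. After the initial phase, reducing $\delta_k$ by a factor $\varepsilon$ takes $O(\chi^4\log(1/\varepsilon))$ iterations. If the computed subgradients have norms comparable to $G$, it takes $O(\chi^2\log(1/\varepsilon))$ iterations. The latter is the order achieved by the rules of Polyak [15] and Goffin [10], which use the optimal value or a tuned geometric step sequence.

Sharp growth is unnecessary if the memory increases.

**Theorem 4.5.** *Let $f$ be convex and let (H1) hold. Use the average rule with non-decreasing $M_k\to\infty$ such that $\sum1/M_k=\infty$. Then $f_k\to f^*$. This includes $R_k=(f_0+\dots+f_k)/(k+1)$.*

*Proof.* Suppose that $\delta_k\downarrow\delta>0$. Put $a:=\gamma\delta/16$ and $\rho:=\delta/(2\operatorname{diam}L_0)$. If $s_k<a$, then $f_k-f^*\ge\delta/2$, so every large index with $s_k<a$ is regular. By (20), there is no infinite block of consecutive such indices.

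If $s_k\ge a$ and $t_k:=\alpha_k\|g_k\|$, then

$$R_k-f_{k+1}\ge\max\Big\{a-Gt_k,\ \frac{\gamma t_k^2}{\alpha_{\max}}\Big\}\ge\min\Big\{\frac a2,\ \frac{\gamma a^2}{4G^2\alpha_{\max}}\Big\}.$$

Hence the late blocks start with slacks bounded away from zero, and (20) bounds their lengths uniformly. The indices with $s_k\ge a$ therefore have bounded gaps. Since $M_k$ is monotone, $\sum s_k/M_k=\infty$. This contradicts (9). □

## 5. Compressive sensing

Let $x^\circ\ne0$ have at most $q$ nonzero entries, and let $b:=Ax^\circ$ with $A\in\mathbb R^{m\times n}$. We recover $x^\circ$ by minimizing the exact penalty function

$$\Phi(x):=\|x\|_1+4\sqrt q\,\|Ax-b\|. \tag{22}$$

We assume that, for all $v\in\mathbb R^n$ and all index sets with $|S|\le q$,

$$\|v_S\|\le\frac{\|v_{S^c}\|_1}{2\sqrt q}+2\|Av\|,\qquad\|Av_S\|\le2\|v_S\|,\qquad\|A\|\le\frac18\sqrt{\frac nq}. \tag{23}$$

The first two conditions hold when the restricted isometry constant of order $2q$ is small enough [9, Theorem 6.13]. The third holds when $\|A\|=O(\sqrt{n/m})$ and $m/q$ is large enough. In particular, a normalized Gaussian matrix satisfies (23) with high probability if $Cq\log(en/q)\le m\le n$, for an absolute constant $C$ [9, Chapter 9].

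We use subgradients $g=\operatorname{sgn}(x)+4\sqrt q\,A^T\xi$, where $\operatorname{sgn}(0):=1$ and $\xi$ is a subgradient of the norm at $Ax-b$. These are the gradients wherever $\Phi$ is differentiable. By (23), we may take $G=\frac32\sqrt n$, and

$$\|g_k\|\ge\tfrac12\sqrt n. \tag{24}$$

The link between null space conditions and sharp growth is known [17]. We include the short proof to fix the constant.

**Lemma 5.1.** *Under (23), $\Phi(x)-\Phi(x^\circ)\ge\sqrt{q/3}\,\|x-x^\circ\|$ for all $x$.*

*Proof.* Let $S$ index the $q$ entries of $v:=x-x^\circ$ of largest magnitude. Put

$$a:=\|v_S\|,\qquad c:=\|v_{S^c}\|_1/\sqrt q,\qquad h:=c/2+2\|Av\|.$$

Then $a\le h$ and $c\le2h$. The triangle inequality and the choice of $S$ give

$$\Phi(x)-\Phi(x^\circ)\ge\|v_{S^c}\|_1-\|v_S\|_1+4\sqrt q\|Av\|\ge\sqrt q\,(2h-a)\ge\sqrt q\,h.$$

Since $\|v_{S^c}\|_\infty\le a/\sqrt q$, we also have $\|v\|^2\le a^2+ac\le3h^2$. □

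**Theorem 5.2.** *Suppose that (23) holds. Apply (2) to $\Phi$ with the subgradients above, $x_0=0$, $R_0=2\Phi(0)$ and rule (7) with $M_k\equiv M\ge0$.*

*(1) If $M\ge1350\,n/(\gamma\sigma q)$ and $\alpha_{\min}\ge R_0/n$, then Algorithm 1 converges R-linearly to $x^\circ$. If also $\gamma\ge2/3$, then*

$$\|x_k-x^\circ\|\le28\,\|x^\circ\|\exp\Big(-\frac{\sigma k}{13000\,M}\Big).$$

*(2) If $M+1\le\gamma n/(1152\,q)$, then every choice of steps $\alpha_k\ge0$ satisfying (3) gives*

$$\|x_k-x^\circ\|\ge\tfrac12\|x^\circ\|\quad\text{for all }k.$$

*The case $M=0$ covers every monotone Armijo rule.*

*Proof.* By (23), $R_0\le16\sqrt q\|x^\circ\|$. Also $\|A\|\ge1/2$, so $n\ge16q$.

(1) Apply Theorem 4.4 with $k_0=0$, $\rho^2=q/3$, $\rho_1^2=n/4$ and $\Lambda=9n/(2\sigma)$. All indices are regular, and $\delta_0\le2s_0$. This proves R-linear convergence of $\delta_k$. For $\gamma\ge2/3$, (21) gives

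$$k\le21M+\frac{12960M}{\sigma}\log\frac{\delta_0}{\delta_k}.$$

Both assertions follow because Lemma 5.1 gives $\|x_k-x^\circ\|\le16\sqrt3\,\|x^\circ\|\,\delta_k/\delta_0$.

(2) From (3), (9) and (24),

$$\frac{\gamma n}{4}\sum_k\alpha_k\le(M+1)R_0\le16(M+1)\sqrt q\,\|x^\circ\|.$$

Moreover, $|g_k^Tx^\circ|\le\|x^\circ\|_1+4\sqrt q\|Ax^\circ\|\le9\sqrt q\|x^\circ\|$. Therefore

$$x_k^Tx^\circ\le\frac{576(M+1)q}{\gamma n}\|x^\circ\|^2\le\tfrac12\|x^\circ\|^2,$$

and the Cauchy–Schwarz inequality completes the proof. □

The max rule also recovers $x^\circ$. By Corollary 3.5, it does so when $M\ge14n/(\sigma\nu q)$ and its searches terminate. With a constant trial step, they terminate for almost every $x_0$. Indeed, $\Phi$ is smooth off a closed null set, and its Hessian there is the Hessian of $4\sqrt q\|A(x-x^\circ)\|$. Along each ray $x^\circ+tv$, the determinant of $I-\alpha\nabla^2\Phi$ is thus a polynomial in $1/t$ with constant term one. The map $x\mapsto x-\alpha\nabla\Phi(x)$ is therefore a local diffeomorphism almost everywhere, so preimages of null sets are null. Only countably many values of $\alpha$ occur, which proves the assertion.

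The model used in [7] is $\Psi(x):=\frac12\|Ax-b\|^2+\mu\|x\|_1$ with $\mu>0$, which is generally not sharp. Theorem 4.5 shows that the average rule with increasing memory minimizes it for all $A$ and $b$. We finish by showing that fixed memory does not suffice for this model, and that the order in (11) is exact. The example adapts that of [3].

**Theorem 5.3.** *Let $A=(0\ \ 1)$, $b=3$ and $\mu=1$. Apply Algorithm 1 to $\Psi$ with trial step $1$, using either the max rule or the average rule with $M_k\le M$ and $R_0=f_0$. Define $\rho>0$ by*

$$\rho^2:=\frac{(1-\gamma)\gamma\sigma\nu}{32(M+1)}.$$

*For all but countably many $y_0$ with $|y_0|\le\rho^2/2$, the method started at $(y_0,2-\rho)$ is well defined, and every cluster point satisfies $\operatorname{dist}(0,\partial\Psi(\bar x))\ge\rho/2$ and $G(\bar x)^2\le2$.*

*Proof.* Write $x_k=(y_k,2-e_k)$ and subtract the optimal value $5/2$ from $\Psi$. Exclude the values of $y_0$ in the additive group generated by $1,\sigma,\sigma^2,\dots$. By induction, $y_k\ne0$, $0\le e_k\le\rho$, and

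$$f_k=|y_k|+\varphi_k,\qquad\varphi_k:=e_k^2/2,\qquad g_k=(\operatorname{sgn}y_k,-e_k),\qquad e_{k+1}=(1-\alpha_k)e_k.$$

All searches terminate, and $0\le\varphi_k-\varphi_{k+1}\le\rho^2\alpha_k$. It suffices to prove $\sum\alpha_k\le1/2$, since then $e_k\ge\rho/2$ for all $k$.

*Case (i): the average rule.* By (3) and (9),

$$\gamma\sum_{i<k}\alpha_i\le(M+1)(R_0-R_k)\le(M+1)\Big(|y_0|+\rho^2\sum_{i<k}\alpha_i\Big).$$

Hence $\sum\alpha_i\le2(M+1)|y_0|/\gamma\le1/2$.

*Case (ii): the max rule.* Put $c:=\gamma\sigma\nu/2$, $H_k:=F_k-\varphi_k$ and $W_k:=R_k-\varphi_k$. Then $H_k\ge W_k\ge\max\{\nu H_k,|y_k|\}$. Since $\gamma\|g_k\|^2\le1$, a step $\alpha\le1$ is accepted whenever $\big||y_k|-\alpha\big|+\alpha\le W_k$. This holds for $\alpha\le W_k/2$. Thus, if $H_k\le1$, then $\alpha_k\ge\sigma\nu H_k/2$ and

$$f_{k+1}\le F_k-cH_k=(1-c)F_k+c\varphi_k. \tag{25}$$

Also, $\alpha_k\le|y_k|+|y_{k+1}|\le2H_k+\rho^2\alpha_k$. Hence $\alpha_k\le4H_k$ and $H_{k+1}\le(1+4\rho^2)H_k$.

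Suppose that $H_k\le1/2$. Then $H_i\le2H_k$ for $k\le i\le k+M$, and the steps over these indices sum to at most $8(M+1)H_k$. The right side of (25) is non-increasing in $k$, so $F_{k+M+1}\le F_k-cH_k$. Therefore

$$H_{k+M+1}\le\big(1-c+8(M+1)\rho^2\big)H_k\le(1-c/2)H_k.$$

Since $H_0=|y_0|$, induction gives $\sum\alpha_k\le16(M+1)|y_0|/c\le1/2$. □

## 6. Conclusion

On nonsmooth problems, the memory of a line search determines how close to stationarity the gradient method is guaranteed to get. Under (H1) and (H2), and with terminating searches, the exact worst-case order is $M^{-1/2}$ for both standard rules. For convex functions, the average rule converges linearly under sharp growth when the memory is large enough, and it converges without sharp growth when the memory increases as in Theorem 4.5. In sparse recovery under (23), the required memory has order $n/q$.

We have proved no rate for the max rule. For $\gamma<2/3$, our rate for the average rule contains the factor $B^{25/\gamma}$, which is very large for customary values of $\gamma$, and we do not know how much of it is necessary. The effects of a nonzero conjugate term and of a changing smoothing parameter also remain open.

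## References

[1] M. Ahookhosh, K. Amini, M. R. Peyghami, A nonmonotone trust-region line search method for large-scale unconstrained optimization, Appl. Math. Model. 36 (2012) 478–487.

[2] F. J. Aragón-Artacho, R. Campoy, P. Pérez-Aros, D. Torregrosa-Belén, Nonmonotone subgradient methods based on a local descent lemma, preprint, 2025.

[3] A. Asl, M. L. Overton, Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions, Optim. Methods Softw. 35 (2020) 223–242.

[4] J. Bolte, A. Daniilidis, A. Lewis, Tame functions are semismooth, Math. Program. 117 (2009) 5–19.

[5] D. Cruz-Uribe, C. J. Neugebauer, The structure of the reverse Hölder classes, Trans. Amer. Math. Soc. 347 (1995) 2941–2960.

[6] A. De Marchi, Proximal gradient methods beyond monotony, arXiv:2211.04827, 2022.

[7] H. Esmaeili, M. Rostami, M. Kimiaei, Extended Dai–Yuan conjugate gradient strategy for large-scale unconstrained optimization with applications to compressive sensing, Filomat 32 (2018) 2173–2191.

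[8] O. P. Ferreira, G. N. Grapiglia, E. M. Santos, J. C. O. Souza, A subgradient method with non-monotone line search, Comput. Optim. Appl. 84 (2023) 397–420.

[9] S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser, New York, 2013.

[10] J.-L. Goffin, On convergence rates of subgradient optimization methods, Math. Program. 13 (1977) 329–347.

[11] G. N. Grapiglia, E. W. Sachs, A generalized worst-case complexity analysis for non-monotone line searches, arXiv:1911.06072, 2019.

[12] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986) 707–716.

[13] N. Krejić, N. Krklec Jerinkić, T. Ostojić, Spectral projected subgradient method for nonsmooth convex optimization problems, Numer. Algorithms 93 (2023) 347–365.

[14] R. Mifflin, Semismooth and semiconvex functions in constrained optimization, SIAM J. Control Optim. 15 (1977) 959–972.

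[15] B. T. Polyak, Minimization of unsmooth functionals, USSR Comput. Math. Math. Phys. 9 (1969) 14–29.

[16] M. Raydan, The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem, SIAM J. Optim. 7 (1997) 26–33.

[17] V. Roulet, N. Boumal, A. d'Aspremont, Computational complexity versus statistical performance on sparse recovery problems, Inf. Inference 9 (2020) 1–32.

[18] O. Shamir, T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, Proc. ICML (2013) 71–79.

[19] P. Wolfe, A method of conjugate subgradients for minimizing nondifferentiable functions, Math. Program. Study 3 (1975) 145–173.

[20] M. Zamani, F. Glineur, Exact convergence rate of the last iterate in subgradient methods, arXiv:2307.11134, 2023.

[21] H. Zhang, W. W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, SIAM J. Optim. 14 (2004) 1043–1056.
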